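# Scalable Reachability Plots with Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *wOPTICS*, an algorithm that draws the OPTICS reachability plot of $n$ points at screen resolution from $\tilde O(n^{3/2})$ distance evaluations. It works for any symmetric distance, never approximates the radius, and assumes nothing about the data. With high probability, at all heights simultaneously, its valleys lie between the DBSCAN clusters of the data set and those of the data set with a small fraction of points deleted. If neighboring core points share $t$ core neighbors, as in the analysis of sDBSCAN, the cost falls to $\tilde O((n/t)^{3/2})$, given a constant slack in $minPts$. We prove that both bounds are optimal up to logarithmic factors. We also prove that choosing the evaluated pairs in advance, even with the help of Gaussian projections, requires $\Omega((n/t)^2)$ evaluations.

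## 1 Introduction

DBSCAN [1] forms clusters by connecting dense points that lie within a radius $\varepsilon$ of each other. It accepts any distance measure, but its output is sensitive to $\varepsilon$. Users therefore consult the OPTICS plot [2], whose valleys at height $\varepsilon$ display the clusters at that radius. Both algorithms evaluate $\Theta(n^2)$ distances in the worst case.

Xu and Pham [3] scale them to millions of points with random projections. They analyze their sDBSCAN under a thickness assumption: nearby core points have at least $t$ common core neighbors. They give no guarantee for their plot, sOPTICS. They also report that moving $\varepsilon$ by 0.005 can cost 10% of the clustering accuracy, so a useful guarantee should keep the radius exact.

Their plots squeeze up to 8.1 million points into a few centimeters, and only the wide valleys are read. This suggests a question. *How many distance evaluations does the picture itself need, and how much does thickness help?*

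**Prior arts on scaling up DBSCAN and OPTICS.** Gan and Tao [4, 5] approximate the radius in low dimensions, sandwiching their output between exact results at two radii. Locality-sensitive hashing gives such guarantees for DBSCAN in high dimensions [6], with an exponent that tends to 2 as the two radii approach each other.

Sampling methods keep the radius but rely on assumptions. DBSCAN++ [7] samples points, and sngDBSCAN [8] samples pairs. The latter keeps clusters of minimum cut $t$ connected with $\tilde O(n^2/t)$ evaluations. These methods label every point. We know of no better bound for producing only the plot.

**Prior arts on sublinear graph clustering.** Goldreich and Ron [9, 10] used collisions among about $\sqrt n$ random walks to test graph properties. This idea has been applied to noisy expanders and clusterable graphs [11, 12], their hierarchies [13], large induced expanders [14], and clustering under arbitrary noise [15]. Walk-based decompositions of arbitrary bounded-degree graphs appear in [9, 16].

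Simulating an adjacency-list query by $n$ distance evaluations suggests the exponent $3/2$ for bounded-degree graphs. However, the degrees of a neighborhood graph can range from 0 to $n-1$, even at one radius. Its core points are also unknown and expensive to identify.

**Contribution.** We sandwich the plot between two *data sets* at the same radius. For any fixed resolution and fixed fraction of deleted points, we obtain the following bounds on distance evaluations. The lower bounds apply once both constants are small.

| Setting | Previous bound (labels all points) | wOPTICS | Lower bound | Non-adaptive lower bound |
|---|---|---|---|---|
| No assumption | $O(n^2)$ [2] | $\tilde O(n^{3/2})$ | $\Omega(n^{3/2})$ | $\Omega(n^2)$ |
| Thickness $t$ | $\tilde O(n^2/t)$ [8] | $\tilde O((n/t)^{3/2})$ | $\Omega((n/t)^{3/2})$ | $\Omega((n/t)^2)$ |

The main tool is a decomposition of graphs with arbitrary degrees (Lemma 3). It builds on three known ideas: the unnormalized Laplacian controls vertex expansion [17], entropy controls the difference between walks from adjacent vertices [18], and correlated sampling rounds distributions to labels [19]. The new step is a rounding estimate showing that thickness shortens the walks by a factor of $t$, with no loss in the maximum degree.

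**Scalability.** The bounds hold for every $minPts$, with a constant slack in that parameter in the second row. When $t\ge n^{1/3+\Omega(1)}$, the whole plot costs $o(n)$ evaluations. Our results are asymptotic, and we report no experiments.

## 2 Preliminary

### 2.1 DBSCAN

Let $X$ contain $n$ points, where $n$ exceeds a suitable constant. We require only that $dist$ is symmetric and nonnegative, with $dist(x,x)=0$. All distances belong to a known set of at most $2^b$ *radii*, such as the nonnegative $b$-bit floating-point numbers, and $\varepsilon$ ranges over this set. The notation $\tilde O$ hides polynomial factors in $b$ and $\log n$.

Write $\mu=minPts\le n$ and $B_\varepsilon(x)=\{y\in X: dist(x,y)\le\varepsilon\}$. A point is *core* if $|B_\varepsilon(x)|\ge\mu$. The *core graph* joins core points within distance $\varepsilon$, and its components are the *clusters*. As in [20], clusters do not include border points.

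Two radii are *equivalent* if they give the same neighborhoods. There are at most $n^2$ equivalence classes.

Fix an integer $1\le t\le n$ and a slack $\eta\in[0,1]$. The *thick graph* $H_\varepsilon$ has as vertices the points with $|B_\varepsilon(x)|\ge(1+\eta)\mu$. Two vertices $u,v$ are adjacent if $dist(u,v)\le\varepsilon$ and $B_\varepsilon(u)\cap B_\varepsilon(v)$ contains at least $t$ vertices. This graph grows with $\varepsilon$.

The assumption of [3], at density threshold $(1+\eta)\mu$, says that $H_\varepsilon$ is the whole core graph for that threshold. For $t=1$ this always holds. We state our guarantee in terms of $H_\varepsilon$, so it applies even when the assumption fails somewhere.

### 2.2 OPTICS at screen resolution

A *plot* consists of $s$ *pixels* $x_1,\dots,x_s\in X$ and partitions $\mathcal V_\varepsilon$ of the pixels that become coarser as $\varepsilon$ grows. Repeated points count as different pixels. The blocks of $\mathcal V_\varepsilon$ are the *valleys* at height $\varepsilon$. The *width* of a valley is its size divided by $s$.

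To draw a plot, order the pixels so that every valley is an interval. The bar of a pixel is the least height at which it shares a valley with its predecessor.

**Definition.** Let $\gamma>0$ be the resolution.

- A plot is *$\gamma$-sound* if $s\ge1/\gamma$ and, for every $\varepsilon$, each valley with at least two pixels lies in one cluster $C$ of $X$ at radius $\varepsilon$ and has width at most $|C|/n+\gamma$.
- A plot *$\gamma$-shows* a set $C$ at height $\varepsilon$ if some valley of $\mathcal V_\varepsilon$ has at least $(|C|/n-\gamma)s$ pixels in $C$.

### 2.3 Challenges of exact plots

A sound plot that shows every cluster of $X$ needs $\Omega(n^2)$ evaluations. To see this, split $X$ into halves, with distance 1 inside each half and distance 2 across, except possibly for one cross pair at distance 1. At height 1 there is either one cluster or two, and deciding which requires searching for that pair.

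We therefore allow the guarantee to ignore a set $Z$ of at most $\delta n$ points. Throughout, $\delta,\gamma\in(0,1/2]$ and $\gamma\ge1/n$.

## 3 Random walk-based methods

### 3.1 Preprocessing and finding core points

Draw a uniformly random ordering $z_1,\dots,z_n$ of $X$. Let $h_0=1000\eta^{-2}\ln n$, which is infinite if $\eta=0$. If $\mu\le h_0$, set $r=n$ and $h=\mu$. Otherwise set
$$r=\lceil h_0n/\mu\rceil,\qquad h=\lceil(1+\eta/2)r\mu/n\rceil .$$

The procedure $\mathrm{Test}(x,\varepsilon)$ scans $z_1,\dots,z_r$ and accepts as soon as it has found $h$ points of $B_\varepsilon(x)$. Otherwise it rejects. Let $Y_\varepsilon$ be the set of points it would accept. The algorithm never computes this set in full.

We use the following parameters:
$$J=\lfloor4/\gamma^2\rfloor+1,\quad s=\lceil100J\gamma^{-2}\ln n\rceil,\quad \beta=\delta/J,\quad \tau=\frac{600\ln n}{\beta^2t},\quad \omega=\frac{\gamma^2}{64},$$
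$$M=\min\{n,\lceil10(n/t)\ln n\rceil\},\quad q=\lceil2\sqrt M\rceil,\quad N=\lceil64q/(\gamma\omega^2)\rceil,$$
$$\kappa=2h+100\ln n+1,\qquad \Lambda=(2n\tau+M)(1+\kappa).$$
The points $z_1,\dots,z_M$ are called *landmarks*.

### 3.2 wOPTICS

Our walk never computes a neighborhood. It proposes a uniformly random data point and moves there if that point is close and passes the test. Two pixels are linked when their walks reach a common landmark.

**Algorithm 1: Probe$(x,\varepsilon)$**

1. Run the following *walk* twice in succession. At each step, stop with probability $1/(1+n\tau)$. Otherwise draw a uniform $y\in X$. If $dist(x,y)\le\varepsilon$, run Test$(y,\varepsilon)$, and set $x\gets y$ if it accepts.
2. For $j=1,\dots,M$: if $dist(x,z_j)\le\varepsilon$, run Test$(z_j,\varepsilon)$, and return $z_j$ if it accepts.
3. Return nothing.

**Algorithm 2: Link$(\varepsilon)$**

Repeat $\lceil20\ln(nsb)\rceil$ times:

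1. Run one *batch* for each pixel $x_i$: call Test$(x_i,\varepsilon)$ and, if it accepts, call Probe$(x_i,\varepsilon)$ independently $N$ times. Abort and discard a batch that would exceed $(1+80N/\gamma)\Lambda$ evaluations.
2. Record a link of height $\varepsilon$ between any two pixels whose batches returned a common landmark.

At any moment, $\mathcal V_\varepsilon$ denotes the components formed by the recorded links of height at most $\varepsilon$. A radius is *visited* once Link has been called on it.

**Algorithm 3: wOPTICS**

1. Draw the ordering and, independently, $s$ uniform pixels with replacement.
2. Call Link on the smallest and largest radii.
3. Repeat $b$ times: list the consecutive visited radii $\varepsilon<\varepsilon'$ with $\mathcal V_\varepsilon\ne\mathcal V_{\varepsilon'}$. For each listed pair, call Link on the median of the radii strictly between them, if there are any.
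4. Return the partitions $\mathcal V_\varepsilon$.

## 4 Theoretical analysis

We first analyze the core test. We then show that deleting few points makes connectivity visible to short walks. Finally, we combine the guarantees for individual radii into one for the plot.

### 4.1 Identify core points

**Lemma 1.** With probability $1-O(n^{-7})$, the following hold for all $x$ and $\varepsilon$.

(a) Every vertex of $H_\varepsilon$ is in $Y_\varepsilon$, and every point of $Y_\varepsilon$ is core.

(b) Test$(x,\varepsilon)$ uses at most $\kappa n/|B_\varepsilon(x)|$ evaluations.

(c) If $x$ is a non-isolated vertex of $H_\varepsilon$, then $B_\varepsilon(x)\cap Y_\varepsilon$ contains a landmark.

*Proof.* Write $B=B_\varepsilon(x)$. The number of points of $B$ in a prefix of the ordering is hypergeometric, so the Chernoff bounds apply [21].

Part (a) is immediate if $\mu\le h_0$. Otherwise let $\lambda=r\mu/n\ge h_0$. If $|B|<\mu$, the test accepts with probability at most $e^{-\eta^2\lambda/12}$. If $|B|\ge(1+\eta)\mu$, it rejects with probability at most $e^{-\eta^2\lambda/32}$. Both are below $n^{-30}$.

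For (b), let $j=\lceil(2h+100\ln n)n/|B|\rceil\le\kappa n/|B|$. There is nothing to prove if $j\ge n$. Otherwise the first $j$ points contain at least $2h+100\ln n$ points of $B$ in expectation. They contain fewer than $h$ with probability at most $n^{-12}$.

For (c), the ball $B$ contains at least $t$ vertices of $H_\varepsilon$. The landmarks miss all of them with probability at most $n^{-10}$, and (a) places these vertices in $Y_\varepsilon$.

A union bound over $n$ points and $n^2$ classes of radii completes the proof. ∎

From now on, fix an ordering that satisfies Lemma 1.

### 4.2 Decompose an arbitrary graph

Let $W$ be any graph on $n$ vertices, with edge set $E$ and unnormalized Laplacian $L$. Consider the walk that proposes a uniform vertex and moves there if it is a neighbor. Its transition matrix is $P=I-L/n$. With the stopping rule of Algorithm 1, its endpoint has transition matrix
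$$K=\frac1{1+n\tau}\sum_{j\ge0}\Big(\frac{n\tau}{1+n\tau}\Big)^jP^j=(I+\tau L)^{-1}.$$
Both $P$ and $K$ are symmetric and doubly stochastic. Also, $K(u,w)>0$ exactly when $u$ and $w$ are connected.

**Lemma 2.** For every $\tau>0$,
$$\sum_{uv\in E}\sum_w\Big(\sqrt{K(u,w)}-\sqrt{K(v,w)}\Big)^2\le\frac{n\ln n}{4\tau}.$$

*Proof.* Fix $w$, restrict attention to its component, and put $p_u=K(u,w)$. Then $p+\tau Lp$ is the indicator vector of $w$. Taking the inner product with $\ln p$ gives
$$\tau\sum_{uv\in E}(p_u-p_v)(\ln p_u-\ln p_v)=\ln p_w-\sum_up_u\ln p_u\le\ln n .$$
Cauchy–Schwarz applied to $\int_y^x z^{-1/2}\,dz$ gives $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$. Substitute this and sum over $w$. ∎

**Lemma 3.** Let $H$ be a subgraph of $W$ in which the two ends of every edge have at least $t$ common vertices in their closed $W$-neighborhoods. Let $\beta,\omega\in(0,1)$ and $\tau=600\ln n/(\beta^2t)$. There is a set $Z$ of at most $\beta n$ vertices such that all but at most $2\omega n^2$ of the ordered pairs $(u,v)$ connected in $H-Z$ satisfy
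$$K^2(u,v)\ge\omega^2/n,$$
where $K^2$ is the matrix square.

*Proof.* In rounds $j=1,2,\dots$, independently draw a uniform vertex $w_j$ and a uniform $\theta_j\in[0,1]$. Round $j$ *catches* $u$ if $\theta_j<K(u,w_j)$, which has probability $1/n$. The label $\phi(u)$ is the first round that catches $u$. Define
$$Z=\{u:\text{at least }t/2\text{ of the }W\text{-neighbors of }u\text{ have a label other than }\phi(u)\}.$$

*Labels are constant on components of $H-Z$.* Suppose an edge $uv$ of $H$ has $\phi(u)\ne\phi(v)$. Each of its $t$ common closed neighbors disagrees with $u$ or with $v$. Hence $u$ or $v$ belongs to $Z$.

*The set $Z$ is small.* Let $D_u(w,\theta)$ count the neighbors $v$ of $u$ such that $(w,\theta)$ catches exactly one of $u$ and $v$. A neighbor with a different label is counted in round $\min\{\phi(u),\phi(v)\}$. Therefore
$$\mathbf 1[u\in Z]\le\sum_{j\le\phi(u)}\min\{1,\,2D_u(w_j,\theta_j)/t\}.$$
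The event $\phi(u)\ge j$ is independent of round $j$, and $\mathbf E[\phi(u)]=n$. Taking expectations gives
$$\Pr[u\in Z]\le\sum_w\int_0^1\min\{1,\,2D_u(w,\theta)/t\}\,d\theta. \tag{1}$$

Fix $u$ and $w$, and put
$$a=\sqrt{K(u,w)},\qquad \Delta_v=\big|\sqrt{K(v,w)}-a\big|,\qquad \rho^2=\frac1t\sum_{v:\,uv\in E}\Delta_v^2 .$$
If $\rho=0$, the integral in (1) vanishes. Otherwise we split it into two parts.

- The values with $|\sqrt\theta-a|\le\rho$ have measure at most $4a\rho+\rho^2$. On these we bound the integrand by 1.
- At any other $\theta$, only neighbors with $\Delta_v>\rho$ are counted. Each is counted on an interval of length at most $2a\Delta_v+\Delta_v^2\le(2a/\rho+1)\Delta_v^2$. This part contributes at most $2(2a/\rho+1)\rho^2$.

The integral is thus at most $8a\rho+3\rho^2$. Summed over all $u$ and $w$, we have $\sum a^2=n$, while Lemma 2 gives $\sum\rho^2\le n\ln n/(2\tau t)=\beta^2n/1200$. By Cauchy–Schwarz,
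$$\mathbf E|Z|\le\frac{8\beta n}{\sqrt{1200}}+\frac{3\beta^2n}{1200}\le\frac{\beta n}4 .$$

*Equal labels indicate overlapping walks.* Let $o(u,v)=\sum_w\min\{K(u,w),K(v,w)\}$. Considering the first round that catches either vertex,
$$\Pr[\phi(u)=\phi(v)]=\frac{o(u,v)}{\sum_w\max\{K(u,w),K(v,w)\}}\le o(u,v).$$
The expected number of ordered pairs with equal labels and $o(u,v)<\omega$ is therefore at most $\omega n^2$. By Markov's inequality, with probability at least $1/4$ there are at most $2\omega n^2$ such pairs and $|Z|\le\beta n$.

Fix such an outcome. Every other pair connected in $H-Z$ satisfies
$$K^2(u,v)=\sum_wK(u,w)K(v,w)\ge o(u,v)^2/n\ge\omega^2/n. \qquad ∎$$

### 4.3 Link pixels at one radius

Let $W_\varepsilon$ be the graph on $X$ that joins points of $Y_\varepsilon$ within distance $\varepsilon$. Started in $Y_\varepsilon$, Step 1 of Probe has endpoint matrix $K^2$ for this graph. By Lemma 1(a), Lemma 3 applies to $W_\varepsilon$ and $H_\varepsilon$. Let $Z_\varepsilon$ be the resulting set.

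**Lemma 4.** There is a set $F_\varepsilon$ of at most $\gamma n/4$ points, not depending on the pixels, with the following property. Suppose two pixels lie outside $F_\varepsilon$ and in one component $C$ of $H_\varepsilon-Z_\varepsilon$ with $|C|>\gamma n$. Then Link$(\varepsilon)$ links them with probability at least $1-(nsb)^{-5}$.

*Proof.* *Cost of a probe.* Start a probe at a uniform point of $X$. If this point is outside $Y_\varepsilon$, let it stay there at no cost. Since $P$ is doubly stochastic, the current point is uniform at every step and at the end.

A given proposal or landmark $y$ therefore triggers a test with probability at most $|B_\varepsilon(y)|/n$. By Lemma 1(b), its expected cost is at most $1+\kappa$. There are $2n\tau$ proposals in expectation and at most $M$ landmarks, so the average cost of a probe is at most $\Lambda$.

*The exceptional set.* Put $x$ in $F_\varepsilon$ if either condition holds:

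- A probe from $x$ has expected cost above $8\Lambda/\gamma$.
- More than $\gamma n/4$ points $v$ in its component of $H_\varepsilon-Z_\varepsilon$ have $K^2(x,v)<\omega^2/n$.

The first holds for at most $\gamma n/8$ points by Markov's inequality. The second holds for at most $8\omega n/\gamma=\gamma n/8$ points by Lemma 3.

*Collisions.* Let $x,y$ be the two pixels, and ignore aborts for now. At least $\gamma n/2$ points $v\in C$ satisfy both $K^2(x,v)\ge\omega^2/n$ and $K^2(y,v)\ge\omega^2/n$. Since $|C|\ge2$, Lemma 1(c) shows that a probe ending at such a $v$ returns a landmark. This landmark depends only on $v$.

Hence there is one distribution $\pi$ on the landmarks such that a probe from either pixel is a mixture giving weight $\gamma\omega^2/2$ to $\pi$. A batch contains at least $32q\ge64$ draws from $\pi$ in expectation. It contains fewer than $q$ with probability at most $e^{-8}$.

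Consider $q$ independent draws from $\pi$ for each pixel. By Maclaurin's inequality, the probability that all $2q$ are distinct is largest for the uniform distribution on $M$ values. It is therefore at most $e^{-q(2q-1)/M}\le e^{-4}$. Given a repetition, exchangeability shows that the two halves share a value with probability at least $1/2$. The batches thus share a landmark with probability at least $(1-e^{-4})/2-2e^{-8}>0.45$.

*Aborts.* Both pixels have at least $t$ points in their neighborhoods, so their initial tests cost at most $\kappa n/t\le\Lambda$ each. By Markov's inequality, each batch is aborted with probability at most $1/10$.

One repetition therefore links the pixels with probability at least $1/4$. All repetitions fail with probability at most $(3/4)^{20\ln(nsb)}\le(nsb)^{-5}$. ∎

We choose the same $Z_\varepsilon$ and $F_\varepsilon$ for equivalent radii.

### 4.4 Ensure wOPTICS's quality

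**Lemma 5.** Algorithm 3 calls Link at most $2bs$ times. At termination, every radius has the same partition as the smallest visited radius at or above it.

*Proof.* Nested partitions of $s$ pixels change at most $s-1$ times, so each phase makes fewer than $s$ calls.

Suppose two consecutive visited radii have equal partitions at the start of a phase. No call is made between them, and a new link affects both partitions or neither. They therefore remain equal. Every other gap is halved in that phase. After $b$ phases, consecutive visited radii with different partitions have no radius between them. ∎

We can now prove the main result. A single deleted set serves all heights.

**Theorem 1.** For every data set and all $\mu,t,\eta$, wOPTICS makes at most
$$(n/t)^{3/2}\cdot\delta^{-2}\cdot\min\{\mu,\eta^{-2}\}\cdot\mathrm{poly}(b,\log n,1/\gamma)$$
distance evaluations. With probability at least $1-1/n$, its plot is $\gamma$-sound, and there is a set $Z$ of at most $\delta n$ points such that, for every $\varepsilon$, the plot $\gamma$-shows every component of $H_\varepsilon-Z$ at height $\varepsilon$.

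*Proof.* *Cost.* There are at most $2bs^2\lceil20\ln(nsb)\rceil$ batches, each using at most $(1+80N/\gamma)\Lambda$ evaluations. Up to factors $\mathrm{poly}(\log n,1/\gamma)$, the value $N$ is at most $\sqrt{n/t}$, and $\Lambda$ is at most $(n/t)\delta^{-2}\min\{\mu,\eta^{-2}\}$.

*Sampling.* Consider all clusters of $X$ at all radii. Add all sets $C\setminus F_e$, where $C$ is a component of $H_\varepsilon-(Z_{e_1}\cup\dots\cup Z_{e_J})$ and $\varepsilon,e,e_1,\dots,e_J$ are arbitrary radii. This family has at most $n^3+n^{2J+5}$ members and does not depend on the pixels.

By Hoeffding's inequality, the fraction of pixels in a given member differs from its fraction of $X$ by more than $\gamma/4$ with probability at most $2e^{-s\gamma^2/8}\le2n^{-12J}$. Assume this happens for no member.

Each call of Link uses fresh randomness. We may thus also assume that every call links all pairs covered by Lemma 4. Including Lemma 1, the total failure probability is below $1/n$.

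*Soundness.* By Lemma 1(a), a link of height $\varepsilon$ is witnessed by a path in the core graph at radius $\varepsilon$. This path persists at larger radii. Each valley with at least two pixels therefore lies in a cluster, and the sampling event bounds its width.

*Choice of $Z$.* Let $\Phi(\varepsilon)$ be the fraction of ordered pairs of pixels that share a valley at height $\varepsilon$. This function is nondecreasing. Group the radii by the value of $\lfloor4\Phi(\varepsilon)/\gamma^2\rfloor$. There are at most $J$ groups, and Lemma 5 shows that the largest radius in each group was visited. Let $Z$ be the union of $Z_e$ over these largest radii $e$. Then $|Z|\le J\beta n=\delta n$.

*Showing a component.* Let $C$ be a component of $H_\varepsilon-Z$. We may assume $|C|>\gamma n$, since the claim is otherwise trivial. Let $e$ be the largest radius in the group of $\varepsilon$. Then $C$ lies in one component of $H_e-Z_e$. By Lemma 4, the pixels in $C\setminus F_e$ share a valley at height $e$. Their fraction $\alpha$ satisfies
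$$\alpha\ge|C|/n-\gamma/2>\gamma/2 .$$

Let $\alpha_1s$ be the largest number of these pixels in one valley at height $\varepsilon$. At least $\alpha(\alpha-\alpha_1)s^2$ ordered pairs are together at height $e$ and apart at height $\varepsilon$. Thus
$$\alpha(\alpha-\alpha_1)\le\Phi(e)-\Phi(\varepsilon)<\gamma^2/4 .$$
It follows that $\alpha_1\ge\alpha-\gamma/2\ge|C|/n-\gamma$. ∎

For $t=1$, the deleted set can also absorb the slack in $minPts$. Both sides of the sandwich are then exact DBSCAN results with identical parameters.

**Theorem 2.** For every data set and every $minPts$, wOPTICS can be run with at most $n^{3/2}\delta^{-4}\,\mathrm{poly}(b,\log n,1/\gamma)$ evaluations so that the following holds with probability at least $1-1/n$. The plot is $\gamma$-sound. Moreover, there is $X'\subseteq X$ with $|X'|\ge(1-\delta)n$ such that, for every $\varepsilon$, the plot $\gamma$-shows every $(\varepsilon,minPts)$-DBSCAN cluster of $X'$ at height $\varepsilon$.

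*Proof.* We first choose $\eta$ and a fixed set $Z_0$ of at most $\delta n/2$ points, so that every ball with fewer than $(1+\eta)\mu$ points has fewer than $\mu$ points outside $Z_0$.

If $\mu<100\ln n/\delta$, take $\eta=0$ and $Z_0=\emptyset$. Otherwise take $\eta=\delta/8$, and put each point in $Z_0$ independently with probability $\delta/4$. A ball with at least $\mu$ points loses fewer than $\eta\mu$ of them with probability at most $e^{-\delta\mu/32}\le n^{-3}$. There are at most $n^2$ distinct balls, and $|Z_0|\le\delta n/2$ with probability at least $1/2$. A suitable $Z_0$ therefore exists.

Run wOPTICS with this $\eta$, with $t=1$, and with $\delta/2$ in place of $\delta$. In both cases $\min\{\mu,\eta^{-2}\}=O(\delta^{-2}\log n)$, which gives the cost.

Put $X'=X\setminus(Z\cup Z_0)$. The proof of Theorem 1 used only two properties of $C$: it is connected in $H_\varepsilon-Z$, and it is determined by $\varepsilon$, $Z$ and one of its points. Every core point of $X'$ is a vertex of $H_\varepsilon-Z$, so the clusters of $X'$ have both properties. The same proof applies to them. ∎

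### 4.5 Discuss the guarantee

Call a cluster $C$ *robust* if, after any $\delta n$ data points are deleted, all but $\gamma n$ of its points still lie in one cluster. By Theorem 2, every robust cluster appears at its exact radius as a valley whose width is within $2\gamma$ of $|C|/n$. This holds whatever the rest of the data looks like.

The guarantee is weak for long, thin clusters that a few deletions shatter. Lowering $\delta$ helps. For polylogarithmic $minPts$ and $b$, and constant $\gamma$, Theorem 1 with $t=1$ and $\eta=0$ stays subquadratic while deleting only $n^{3/4+c}$ points, for any small constant $c>0$.

## 5 Lower bounds

An algorithm is *non-adaptive* if it chooses all its pairs before seeing any distance. We first bound the cost of telling one random graph from two disjoint ones. This is a pair-query counterpart of the $\Omega(\sqrt n)$ bound for expansion testing [22].

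Let $p=200/m$, and let $\mathcal D_1$ be the random graph $G(m,p)$. In $\mathcal D_2$, each vertex receives an independent uniform sign $\sigma_u$. Each pair $uv$ is then independently an edge with probability $p(1+\sigma_u\sigma_v)$.

**Lemma 6.** There is $c>0$ such that the following holds for large $m$. Suppose an algorithm queries at most $cm^{3/2}$ pairs adaptively, or at most $cm^2$ pairs non-adaptively. Then its outputs under $\mathcal D_1$ and $\mathcal D_2$ have total variation distance at most $1/10$.

*Proof.* We may fix the coins and assume that exactly $Q$ distinct pairs are queried. Consider a transcript with edges $E_1$ and non-edges $E_0$. Put $p'=p/(1-p)\le2p\le1/2$. The likelihood ratio of $\mathcal D_2$ to $\mathcal D_1$ is
$$R=\mathbf E_\sigma\Big[\prod_{uv\in E_1}(1+\sigma_u\sigma_v)\prod_{uv\in E_0}(1-p'\sigma_u\sigma_v)\Big].$$

The first product equals $2^{|E_1|}$ if $\sigma$ is constant on each component of $([m],E_1)$, and is zero otherwise. That event has probability at least $2^{-|E_1|}$. Conditioned on it, $\sigma_u\sigma_v$ equals 1 within a component and is a uniform sign across components.

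Let $S$ count the pairs of $E_0$ that lie within a component. Jensen's inequality gives
$$\ln R\ge S\ln(1-p')+\tfrac Q2\ln(1-p'^2)\ge-4pS-4p^2Q .$$
With expectations under $\mathcal D_1$, the total variation distance is therefore at most
$$\mathbf E[(1-R)_+]\le\mathbf E[\min\{1,4pS\}]+4p^2Q. \tag{2}$$

*Adaptive queries.* A component with $j$ edges contains at most $\binom{j+1}2\le j^2$ pairs. Hence $S\le|E_1|^2$ and $\min\{1,4pS\}\le2\sqrt p\,|E_1|$. Since $\mathbf E|E_1|=pQ$, the bound (2) is at most $6p^{3/2}Q$.

*Non-adaptive queries.* Let $A$ be the adjacency matrix of the queried pairs. A pair counted by $S$ closes a cycle of some length $\ell\ge3$ whose other pairs are edges. Therefore
$$p\,\mathbf E[S]\le\sum_{\ell\ge3}p^\ell\operatorname{tr}(A^\ell)\le\sum_{\ell\ge3}\big(p\sqrt{2Q}\big)^\ell .$$

In both cases, (2) is at most $1/10$ when $c$ is small enough. ∎

**Theorem 3.** Let $\delta,\gamma\le1/1000$ and $\mu\le n/8$, and let $n/t$ exceed a suitable constant. Suppose an algorithm that accesses the data by distance evaluations gives the guarantee of Theorem 1 or Theorem 2 with probability at least $2/3$. Then it needs $\Omega((n/t)^{3/2})$ evaluations, and $\Omega((n/t)^2)$ if it is non-adaptive.

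These bounds hold for cosine distance on data satisfying the assumption of [3] with thickness $t$. They remain valid if the algorithm first receives the projection values of all points on any prescribed number $D$ of Gaussian vectors.

*Proof.* *The neighborhood graph.* Let $m=\lfloor n/(16t)\rfloor$ and take a graph on $m$ vertices. Replace each vertex by a *class* of $a$ mutually adjacent points. Join two classes completely when their vertices are adjacent.

- If $\mu\le8t$, take $a=16t$.
- If $\mu>8t$, take $a=t$. Divide the classes into groups of $\lfloor\mu/(2t)\rfloor$, with the last group possibly smaller. Give each group $2\mu$ *helpers*, each adjacent exactly to the class points of that group. This uses at most $9mt+2\mu\le n$ points.

Add isolated points to reach $n$. Class points have at least $2\mu$ points in their closed neighborhoods, while helpers have at most $\mu/2+1<\mu$. Adjacent core points share a whole class, so the thickness assumption holds. Also, $am\ge n/17$.

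*The vectors.* Let $A_X$ be the adjacency matrix on the $n$ points, and let $0<\theta\le1/n$. The matrix $I+\theta A_X$ is positive definite, so it is the Gram matrix of $n$ unit vectors. Adjacent points have cosine distance $\varepsilon=1-\theta$, and other pairs have distance 1. Each evaluation can be answered with at most one query to the original graph.

The projection values on one Gaussian vector have distribution $\mathcal N(0,I+\theta A_X)$. Choose $\theta$ so small that, for every graph, the $D$ projections are within total variation distance $1/100$ of independent standard noise. Up to this error, they are just random coins.

*Under $\mathcal D_2$.* With probability $1-o(1)$, each sign is given to at most $0.6m$ vertices. Every valley of a sound plot at height $\varepsilon$ then has width at most $0.6am/n+\gamma$.

*Under $\mathcal D_1$.* Except with probability $4^me^{-pm^2/100}=o(1)$, an edge joins any two disjoint sets of at least $m/10$ vertices. Deleting at most $m/10$ vertices then leaves a component with at least $0.7m$ vertices. Otherwise the remaining components could be divided into two such sets.

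Let $Z$ be any set of at most $\delta n$ points. In the first construction, discard the classes that lose more than half their points to $Z$. In the second, discard those that lose all their points or whose group loses more than $\mu$ helpers. In either case at most $2\delta n/a\le m/10$ classes are discarded.

Each remaining class has surviving points, and these are core in $X\setminus Z$. Hence at least $0.7am-\delta n$ points are connected both in $H_\varepsilon-Z$ and in the core graph of $X\setminus Z$. Either guarantee gives a valley of width at least $0.7am/n-\delta-\gamma$.

Since $0.1am/n\ge1/170>\delta+2\gamma$, the widest valley distinguishes the two distributions with advantage at least $1/3-2/100-o(1)$. Lemma 6 now gives both bounds. ∎

Both sngDBSCAN and the Gaussian version of sOPTICS are non-adaptive in this sense. For constant $t$, no subquadratic budget gives either of them our worst-case guarantee. The hard instances have dimension $n$ and nearly equal distances. The theorem does not restrict algorithms that read coordinates freely.

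## 6 Conclusion

Up to a small deleted set and logarithmic factors, a reachability plot at fixed resolution costs $n^{3/2}$ distance evaluations. With thickness $t$ and a constant slack in $minPts$, it costs $(n/t)^{3/2}$. Reaching these bounds requires adaptivity, which wOPTICS obtains from a simple random walk. Our polynomial dependence on the resolution is large, and a practical version would need to reduce it. It also remains open whether access to coordinates can lower the exponent $3/2$ in high dimensions while keeping the radius exact.
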